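# Short proofs of the single scale guarantees for greedy sparse multiscale learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar and Patra identify two main results in the analysis of their forward-backward greedy algorithm. The first says that one tolerance controls both the independence of each added function and the reduction in error. The second is a probabilistic convergence bound at a single scale. We derive the first, exactly as stated, from one product inequality. For the second, we replace a maximal inequality over the dictionary by the tail of a single Gaussian variable. This keeps the exponent and lowers the prefactor from $2|C_s|$ to $1/2$. Like the original argument, ours treats one support at a time and uses a stopping condition on all columns. Two examples show that the printed bound is false if either convention is dropped, and we give a corrected bound for each case.

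## 1 Introduction

Multiscale kernel models fit a dataset in stages, with narrower functions at each stage modeling what the earlier stages left unexplained. Shekhar and Patra [9] build such models greedily, so that only a small part of the data is retained as centers. Their analysis rests on Theorems 4 and 5 of [9], which they call their first and second main results. The purpose of this paper is to simplify the proofs of these two results. All references to [9] are to its arXiv version.

The setting is as follows. At a given scale, a target $t\in\mathbb R^n$ is approximated with the columns $b_1,\dots,b_n$ of a Gaussian kernel matrix. Forward selection with tolerance $\epsilon$ returns an index set $S$, whose size is written $|C_s|$ in [9]. Let $P_S$ be the orthogonal projection onto the selected columns, and suppose that $t$ has mean $m$ and independent Gaussian noise of variance $\sigma^2$. Theorem 5 of [9] asserts that, for $\nu\ge\epsilon$,

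$$
\mathcal P\left(\max_j\frac{|(m-P_Sm)^Tb_j|}{\|b_j\|^2}\ge\nu\right)\le 2|S|\exp\left(-\frac{\vartheta^4(\nu-\epsilon)^2}{2\sigma^2\tau_S^2}\right),\tag{1}
$$

where $\vartheta=\min_j\|b_j\|$ and $\tau_S=\max_j\|(I-P_S)b_j\|$. All norms are Euclidean.

Both sides of (1) involve the random set $S$, so the inequality needs an interpretation. The proof in [9] handles the support as a fixed set, and it assumes that every column is below the tolerance at termination. We prove the bound under these same two conventions. We do not prove (1) without them, because it is then false (Section 4).

Greedy selection under noise is usually analyzed by controlling the correlation of the noise with all columns at once [1, 6, 10]. The proof of (1) in [9] follows this route, through a maximal inequality of Zhang [10]. However, once the support is fixed, the column that violates the desired bound does not depend on the noise, so that one column suffices. This is the idea behind Berger's intersection-union tests [3], and we apply it here to the stopping rule.

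Our other ingredients are also classical. The exact error reduction from one Gram-Schmidt step underlies orthogonal least squares [7], and summing probability bounds over models with weights is standard in model selection [5]. The danger of treating a selected model as fixed is well known from post-selection inference [4]. Recent work [2, 8] proves convergence for other greedy or adaptive multiscale kernel schemes. However, it concerns different algorithms and error measures, and we know of no proofs of the two theorems other than those in [9].

The contributions are the following.

1. We obtain both conclusions of [9, Theorem 4] from a single inequality (Theorem 1).
2. We prove the fixed support form of [9, Theorem 5] with no union bound and with prefactor $1/2$ (Theorem 2). A bound for the random support follows (Corollary 1).
3. We show that neither convention can be removed from (1) (Propositions 1 and 2).

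No result of [9], or of any other cited paper, is used in the proofs.

## 2 Multiscale Algorithm

For data locations $X=\{x_1,\dots,x_n\}$, the kernel matrix at scale $s\in\{0,1,2,\dots\}$ is

$$
K_s=\left[\exp\left(-\frac{\|x_i-x_j\|^2}{\kappa_s}\right)\right]_{i,j=1}^n,\qquad \kappa_s=\frac{\operatorname{Diameter}(X)^2}{2^{s+1}}.
$$

At each scale, the algorithm of [9] selects columns of $K_s$, prunes them, and passes the residual to the next scale. Both main results concern only the selection step at one scale, so we omit the index $s$ from the target, the tolerance and the columns. For $A\subset\{1,\dots,n\}$, let $P_A$ be the orthogonal projection onto $\operatorname{span}\{b_j:j\in A\}$.

> **Forward selection** ([9, Algorithm 3]). *Input:* target $t$ and tolerance $\epsilon>0$.
>
> 1. Set $A=\emptyset$.
> 2. Put $r=t-P_At$ and choose $j$ maximizing $|r^Tb_j|/\|b_j\|$.
> 3. If $|r^Tb_j|\ge\epsilon\|b_j\|^2$, add $j$ to $A$ and go to step 2. Otherwise return $S=A$.

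Ties are broken by any fixed rule. The residual is orthogonal to the columns already chosen, so no index is added twice and the procedure terminates.

## 3 Approximation Analysis

We first collect the notation and conventions. In this section the $b_j$ may be any nonzero vectors in $\mathbb R^n$.

1. Write $w_j^A=(I-P_A)b_j$. Its length $\mu_A(b_j)=\|w_j^A\|$ is the *independence quotient* of [9], and $\tau_A=\max_j\mu_A(b_j)$. The mean squared error is $\mathcal E(A)=\|t-P_At\|^2/n$.

2. Since $P_A$ is symmetric, $(v-P_Av)^Tb_j=v^Tw_j^A$ for every vector $v$. We set
$$
N_A(v)=\max_j\frac{|v^Tw_j^A|}{\|b_j\|^2},
$$
so that the event in (1) is $N_S(m)\ge\nu$.

3. The proof of (1) in [9] starts from the stopping condition
$$
N_S(t)<\epsilon.\tag{2}
$$
It holds if the columns have equal norms. It also holds if step 2 is restricted to the columns that pass the test in step 3, with termination when there are none. For the procedure exactly as printed, one has
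$$
N_S(t)<\lambda\epsilon,\qquad \lambda=\max_j\|b_j\|/\vartheta.\tag{3}
$$
Indeed, if $b_k$ is the rejected candidate, then for every $j$,
$$
\frac{|r^Tb_j|}{\|b_j\|}\le\frac{|r^Tb_k|}{\|b_k\|}<\epsilon\|b_k\|\le\lambda\epsilon\|b_j\|.
$$

### 3.1 Choice of the tolerance

We begin with the first main result, [9, Theorem 4].

**Theorem 1.** *Let $\gamma,\Delta>0$ and*

$$
\epsilon\ge\max\left\{\frac{\gamma\|t\|}{\vartheta^2},\frac{\sqrt{n\Delta}}{\vartheta}\right\}.
$$

*Whenever forward selection adds an index $j$ to the current set $A$,*

$$
\mu_A(b_j)\ge\gamma\qquad\text{and}\qquad\mathcal E(A)-\mathcal E(A\cup\{j\})\ge\Delta.
$$

*Proof.* Put $\mu=\|w_j^A\|$, which is nonzero because $t^Tw_j^A=r^Tb_j\neq0$. Adding $b_j$ extends the current span by the orthogonal unit vector $w_j^A/\mu$. The mean squared error therefore falls by exactly $h^2/n$, where $h=|t^Tw_j^A|/\mu$. The test in step 3 reads

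$$
\mu h\ge\epsilon\|b_j\|^2.
$$

Since $h\le\|t\|$, we get $\mu\ge\epsilon\vartheta^2/\|t\|\ge\gamma$. Since $\mu\le\|b_j\|$, we get $h\ge\epsilon\vartheta\ge\sqrt{n\Delta}$. ∎

*Remark 1.* In [9], the error bound comes from optimizing a trial coefficient and comparing it with the least squares update, and independence is treated by a separate argument. Here the two quantities are the two factors of the inner product that the algorithm tests. An upper bound on either factor gives a lower bound on the other.

### 3.2 Convergence at a single scale

As in [9], we now take

$$
t=m+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2I),\qquad\sigma>0,
$$

with $m$, $\epsilon$ and the columns regarded as nonrandom. The next theorem gives the second main result for each possible support.

**Theorem 2.** *For every $A\subset\{1,\dots,n\}$ and every $\nu\ge\epsilon$,*

$$
\mathcal P\big(N_A(t)<\epsilon,\ N_A(m)\ge\nu\big)\le\frac12\exp\left(-\frac{\vartheta^4(\nu-\epsilon)^2}{2\sigma^2\tau_A^2}\right),\tag{4}
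$$

*where the right side is read as $0$ if $\tau_A=0$. In particular, under the stopping condition (2), the same bound holds for $\mathcal P\big(S=A,\ N_S(m)\ge\nu\big)$.*

*Proof.* The number $N_A(m)$ is not random. If it is below $\nu$, as it is when $\tau_A=0$, the event is empty. Otherwise fix an index $j$ and a sign such that $w=\pm w_j^A/\|b_j\|^2$ satisfies $m^Tw\ge\nu$. The condition $N_A(t)<\epsilon$ forces $t^Tw<\epsilon$, and hence

$$
-\xi^Tw>\nu-\epsilon.
$$

The left side is a centered Gaussian with standard deviation $\sigma\|w\|\le\sigma\tau_A/\vartheta^2$. Now apply the standard normal tail bound $\mathcal P(Z>x)\le\frac12e^{-x^2/2}$ for $x\ge0$. ∎

*Remark 2.* We record several points about this proof.

1. The tail bound follows by integrating $\varphi(x+u)\le e^{-x^2/2}\varphi(u)$ over $u\ge0$, where $\varphi$ is the standard normal density. No other probabilistic fact is needed.

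2. For every nonempty $A$, the bound (4) improves the right side of (1) by a factor of $4|A|$. For $A=\emptyset$ the prefactor $2|A|=0$ cannot be correct: whatever $m$ is, $t$ has positive probability of being so small that nothing is selected.

3. The maximal inequality is applied in [9] as if there were $|A|$ vectors to control. The nonzero $w_j^A$ have $j\notin A$, so that argument justifies the prefactor $2(n-|A|)$. Theorem 2 avoids the count altogether.

4. Inequality (4) holds at any level $\epsilon>0$. By (3), the last assertion of Theorem 2 and Corollary 1 below therefore hold for the printed procedure, without assuming (2), if $\epsilon$ is replaced by $\lambda\epsilon$ throughout.

Summing over supports gives a statement about the set that the algorithm actually returns.

**Corollary 1.** *Assume (2) and let $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$
N_S(m)<\epsilon+\frac{\sigma\tau_S}{\vartheta^2}\sqrt{2\ln\frac{2n^{|S|}}{\eta}}.\tag{5}
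$$

*Proof.* Apply Theorem 2 to each $A$, with $\nu$ equal to the right side of (5) at $S=A$. The total failure probability is at most

$$
\frac\eta4\sum_An^{-|A|}=\frac\eta4\left(1+\frac1n\right)^n<\eta.\qquad∎
$$

The corresponding confidence bound in [9] has $|S|$ in place of $n^{|S|}$. Proposition 2 shows that this smaller value is not valid for a random support.

## 4 Results on two designs

The proofs of the main results are now complete. This section shows that the two conventions are needed. Both examples use the matrix $K_s$ and the selection procedure of Section 2. They work at any fixed scale, including $s=0$, where the target is the data and the tolerance is a free input. In both, $K_s$ is invertible, so $m$ lies in its range, as the model in [9] requires.

### 4.1 The role of the stopping condition

**Proposition 1.** *For $X=\{-1,0,1\}$ we have $\lambda>1$. If $\epsilon<\nu<\lambda\epsilon$, there is a mean $m$ such that*

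$$
\mathcal P\big(S=\{1\},\ N_S(m)\ge\nu\big)\to1\qquad\text{as }\sigma\to0.
$$

*Proof.* With $k=e^{-1/\kappa_s}\in(0,1)$, the columns are $(1,k,k^4)^T$, $(k,1,k)^T$ and $(k^4,k,1)^T$. Thus $\|b_1\|=\|b_3\|=\vartheta$ and $\|b_2\|=\lambda\vartheta>\vartheta$. Also $\det K_s=(1-k^4)(1-k^2)^2\ne0$. Fix $\nu'\in(\nu,\lambda\epsilon)$, and let $r$ solve

$$
r^Tb_1=0,\qquad\frac{r^Tb_2}{\|b_2\|}=\nu'\vartheta,\qquad\frac{r^Tb_3}{\|b_3\|}=\nu\vartheta.
$$

Put $m=Hb_1+r$. The third equation gives $N_{\{1\}}(m)\ge\nu$.

Run the procedure on $t=m$. No other column is parallel to $b_1$, so for large $H$ it chooses and accepts $b_1$ first, leaving the residual $r$. The next candidate is $b_2$, which is rejected because $r^Tb_2/\|b_2\|^2=\nu'/\lambda<\epsilon$. All these comparisons are strict. Hence $S=\{1\}$ for all $t$ in a neighborhood of $m$, and the probability of this neighborhood tends to $1$. ∎

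The right side of (1) at $S=\{1\}$ tends to $0$ with $\sigma$. Hence (2) cannot be omitted, and for this design the level $\lambda\epsilon$ in Remark 2.4 cannot be lowered.

### 4.2 The role of the fixed support

In the next design all columns have the same norm, so (2) holds. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$ and let $\mathbf 1$ be their sum.

**Proposition 2.** *Let $X=\{e_1,\dots,e_n\}$ and $\sigma=1$. For large $n$ there are $m$ and $\nu>\epsilon>0$ such that*

$$
\mathcal P\big(|S|=1,\ N_S(m)\ge\nu\big)\to1\qquad\text{as }n\to\infty,
$$

*while the right side of (1) tends to $0$ uniformly over supports of size one.*

*Proof.* Put $\rho=\exp(-2^{s+1})$ and $a=1-\rho$. Then $b_j=ae_j+\rho\mathbf 1$ and $\vartheta^2=1+(n-1)\rho^2$. For $i\ne j$ we have $\|b_j-b_i\|^2=2a^2$. It follows that $\tau_{\{i\}}^2\le2a^2$ and $b_i^Tb_j=\vartheta^2-a^2$. Thus $w_j^{\{i\}}=a(e_j-e_i+ab_i/\vartheta^2)$, which gives

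$$
N_{\{i\}}(v)=\frac a{\vartheta^2}\max_{j\ne i}|v_j-v_i+c_i(v)|,\qquad c_i(v)=\frac{a\,b_i^Tv}{\vartheta^2}.\tag{6}
$$

Let $L=\sqrt{\ln n}$ and $m=(6L/a)\mathbf 1+Le_n$. For $i<n$, the numbers $c_i(m)$ share a common value $c$, and $c\ge6L$ because $b_i^T\mathbf 1\ge\vartheta^2$. Take $n$ large enough that $L>2$, and choose

$$
\epsilon=\frac{a(c+2)}{\vartheta^2},\qquad\nu=\frac{a(c+L)}{\vartheta^2}.
$$

Taking $j=n$ in (6) shows that $N_{\{i\}}(m)\ge\nu$ for every $i<n$. For any support of size one, the right side of (1) is at most $2e^{-(L-2)^2/4}$, which tends to $0$.

It remains to show that, with probability tending to $1$, $S=\{i\}$ for some $i<n$. Each of the following events has probability tending to $1$:

$$
\max_j|\xi_j|\le2L,\qquad\max_j|c_j(\xi)|\le1,\qquad\max_{j<n}\xi_j>L+\xi_n.\tag{7}
$$

By the Gaussian tail bound, the first two fail with probabilities at most $1/n$ and $ne^{-\vartheta^2/2}$. For the third, note that $\mathcal P(\xi_n\ge L/4)\to0$. Meanwhile each of the $n-1$ independent events $\xi_j>5L/4$ has probability at least $\varphi(5L/4+1)=n^{-25/32+o(1)}$, so one of them occurs with probability tending to $1$.

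Assume (7). Then all coordinates of $t$ are positive. Since $b_j^Tt=at_j+\rho\mathbf 1^Tt$, the first candidate is an index $i$ maximizing $t_i$, and the third event gives $i<n$. This candidate is accepted for large $n$, because $b_i^Tt/\vartheta^2\ge(c-1)/a\ge\epsilon$.

For every $j$ we have $-4L\le t_j-t_i\le0$. Also $|c_i(t)-c|\le1$. Therefore

$$
0\le t_j-t_i+c_i(t)\le c+1.
$$

By (6), $N_{\{i\}}(t)<\epsilon$, so the procedure stops with $S=\{i\}$. ∎

This is consistent with Theorem 2. Each of the $n-1$ bad supports is unlikely, yet one of them is returned with probability close to $1$.

## 5 Conclusion and future work

The tolerance rule of [9] follows from factoring the tested inner product into the independence quotient and the length of the least squares step. The convergence bound for a given support follows from one Gaussian tail, with a prefactor independent of the size of the representation. For the printed selection procedure the tolerance in that bound becomes $\lambda\epsilon$, and for a random support an additional factor is unavoidable. We have not determined the best such factor. In particular, the design in Proposition 2 has growing dimension, and it may be possible to improve Corollary 1 for data in a fixed dimension.

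## References

1. Amiraz, C., Krauthgamer, R., Nadler, B.: Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise. arXiv:1905.12347 (2019)
2. Avesani, S., Iske, A., Multerer, M., Wenzel, T.: Greedy multiscale kernel algorithms. arXiv:2610.21615 (2026)
3. Berger, R.L.: Multiparameter hypothesis testing and acceptance sampling. Technometrics **24**(4), 295–300 (1982)
4. Berk, R., Brown, L., Buja, A., Zhang, K., Zhao, L.: Valid post-selection inference. The Annals of Statistics **41**(2), 802–837 (2013)
5. Birgé, L., Massart, P.: Gaussian model selection. Journal of the European Mathematical Society **3**(3), 203–268 (2001)
6. Cai, T.T., Wang, L.: Orthogonal matching pursuit for sparse signal recovery with noise. IEEE Transactions on Information Theory **57**(7), 4680–4688 (2011)
7. Chen, S., Billings, S.A., Luo, W.: Orthogonal least squares methods and their application to non-linear system identification. International Journal of Control **50**(5), 1873–1896 (1989)
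8. Kempf, R.: Convergence of residual-driven adaptive kernel-based multilevel approximation. arXiv:2611.34530 (2026)
9. Shekhar, P., Patra, A.: A forward backward greedy approach for sparse multiscale learning. arXiv:2102.07068 (2021)
10. Zhang, T.: Adaptive forward-backward greedy algorithm for learning sparse representations. IEEE Transactions on Information Theory **57**(7), 4689–4708 (2011)
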